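\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\out}{^{\mathrm{out}}}
\newcommand{\inc}{^{\mathrm{in}}}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Convergence to stationary solutions in continuous Petri nets with priorities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Allamigeon, B\oe uf and Gaubert showed that the discrete and continuous dynamics of Petri nets with free choice and priority routing have the same stationary solutions, and asked when trajectories converge to them. We allow holding times with any positive density of finite mean. We show that the correspondence holds for each prescribed initial marking and involves only the mean holding times. Our main result concerns \emph{hierarchical} nets. In such a net, some positive flow creates no tokens, the transitions are ranked consistently with the arcs and the priorities, and each priority place is either fed by smaller ranks only or is a pool whose tokens return without synchronization. We prove that the flows of every trajectory converge to the lexicographic maximum of a polyhedron determined by the initial marking. The convergence is exponential when the holding times are exponential. This settles the convergence question for the emergency call center of these authors, for all parameter values. We also give a non-hierarchical net whose continuous dynamics oscillates, with a mean throughput different from the stationary one.
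\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Context}
The long-run throughput of a fluid Petri net is usually computed from its stationary solutions. Without priorities, this is justified by the monotonicity of the dynamics~\cite{CGQ95,GG04,ABG21}. Priorities destroy monotonicity. In the call center model of~\cite{ABG15}, the discrete dynamics, in which holding times are deterministic, may have a throughput different from the stationary one.

This led Allamigeon, B\oe uf and Gaubert~\cite{ABG17} to introduce a continuous dynamics, in which each place processes its tokens at an exponential rate. They characterized its stationary solutions and proved that they match those of the discrete dynamics \cite[Theorem~5 and Corollary~6]{ABG17}. That correspondence does not keep track of the initial marking. The limit flow of a trajectory is related to the initial marking in \cite[Theorem~7]{ABG17} under three hypotheses: the trajectory converges, one policy (a choice of bottleneck places) is active at all times, and $0$ is a semi-simple eigenvalue of a matrix attached to this policy. Convergence was observed numerically on the call center, and its scope was left as an open problem.

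\subsection*{Contributions}
We consider the nets of~\cite{ABG17}, in which every transition has at most one upstream place subject to priority. We allow any number of outputs at such places, and holding times with any positive density of finite mean. This dynamics is well posed (Section~\ref{sec:dynamics}).

For all these nets, we prove that the discrete and continuous stationary flows coincide \emph{for each initial marking}, and depend on the holding times only through their means. If the flows of a trajectory converge, the limit is a stationary flow for its initial marking. For generic markings, a positive limit is determined by the marking and by any policy active at arbitrarily late times. No spectral hypothesis is needed (Theorem~\ref{th:stationary}, Section~\ref{sec:stationary}).

Our main result, Theorem~\ref{th:main}, removes all three hypotheses above for the class of hierarchical nets defined in Section~\ref{sec:convergence}. The flows of every trajectory converge, and the limit is the lexicographic maximum of an explicit polyhedron. It is the only stationary flow, discrete or continuous, for the given marking. For the dynamics of~\cite{ABG17}, the whole state approaches a stationary solution exponentially fast. Hierarchical nets may contain several priority places, unbounded queues, and arbitrary synchronization circuits within a rank, as long as the tokens taken from a pool return without waiting. The theorem also covers the boundaries between congestion phases.

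The call center is hierarchical, so the convergence observed in~\cite{ABG17} holds for all parameters. In contrast, we show that the pathology of the discrete dynamics can occur in the continuous dynamics of a non-hierarchical net (Section~\ref{sec:examples}).

\subsection*{Related work}
Without priorities, throughputs are given by linear programs~\cite{GG04,ABG21}, and the nets are closely related to Markov decision processes. For such processes in continuous time, Lembersky~\cite{Lem74} proved that the value minus a linear term converges. With priorities and deterministic delays, Allamigeon, Capetillo and Gaubert proved the existence of stationary solutions under spectral conditions~\cite{ACG24}. They also proved that a policy determines the throughput, for generic delays and under a semi-simplicity condition~\cite{ACG25}. These two results do not address the convergence of trajectories.

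B\oe uf and Robert~\cite{BR17} analyzed a Markovian call center with blocking and its fluid limit; only one class of calls reaches their second level, so no priority arises. Fluid models with general service times are standard for many-server queues~\cite{KR11}. Their long-time behavior, including a multiclass priority model with reneging, is studied in~\cite{AKKR21}. These queueing models have a single station.

Our proof borrows three classical ideas: Skorokhod's reflection~\cite{Sko61}, the backward propagation of an extremal value used in the proof of the renewal theorem~\cite{EFP49}, and the proper policies of stochastic shortest path problems~\cite{BT91}. They apply here because priorities, although they break the comparison between two trajectories, preserve a minimum principle for the flows within each rank.

\section{Continuous dynamics of Petri nets}\label{sec:dynamics}

\subsection{Notation and routing}
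A net has finite sets $\Pcal$ of places and $\Qcal$ of transitions. The arcs $q\to p$ and $p\to q$ have real valuations $a^+_{qp}\ge0$ and $a^-_{qp}\ge 0$, which vanish when the arc is absent. They form the $\Pcal\times\Qcal$ matrices $C^+$ and $C^-$, and $C=C^+-C^-$. The upstream and downstream neighbors of a node are denoted by the superscripts ``in'' and ``out''. A \emph{P-invariant} is a vector $\theta\geq0$ such that $\theta\tr C=0$.

A place with several outputs is \emph{subject to priority}: its outputs are totally ordered, and $q'\succ_p q$ means that $q'$ has priority over $q$ at $p$. Every transition has at least one upstream place, and at most one of them is subject to priority.

The conflict places of~\cite{ABG17} are covered by this setting. Such a place $p$ sends a proportion $\mu_{qp}$ of its tokens to each output $q$, and is the only upstream place of $q$. We replace it by one copy for each $q$, whose input valuations and initial tokens are those of $p$ multiplied by $\mu_{qp}$. This changes neither the discrete nor the continuous dynamics.

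\subsection{Dynamics}
The holding time of a place $p$ has a probability density $\gamma_p$ on $(0,\infty)$, which is \emph{positive almost everywhere and has a finite mean} $\tau_p$. We set $\Gamma_p(t)=\int_t^\infty\gamma_p$ and $D=\operatorname{diag}(\tau)$. For a kernel $\gamma$ on $(0,\infty)$ and a function $\varphi$ on $\R$, we write $\gamma*\varphi(t)=\int_0^\infty\gamma(v)\varphi(t-v)\,dv$.

Let $f_q(t)\ge0$ be the flow of transition $q$, and let $z_q(t)=\int_0^tf_q$. The inflow of $p$ is $i_p(t)=(C^+f(t))_p$ for $t\ge0$. Its processing flow $g_p$, its quantity $m_p$ of tokens under processing, and its quantity $w_p\ge0$ of waiting tokens satisfy
\begin{equation}\label{eq:dyn}
g_p=\gamma_p*i_p\,,\qquad m_p=\Gamma_p*i_p\,,\qquad w(t)=w(0)+\int_0^t g-C^-z(t)\,.
\end{equation}
We call $p$ \emph{empty} when $w_p=0$. The firing rule is
\begin{equation}\label{eq:rule}
f_q(t)=\min_{p\in q\inc,\ w_p(t)=0}b_{pq}(t)\,,\qquad\text{where}\quad
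b_{pq}=\frac{1}{a^-_{qp}}\Big(g_p-\sum_{q'\succ_pq}a^-_{q'p}f_{q'}\Big)\,.
\end{equation}
A place attaining the minimum is a \emph{bottleneck} of $q$. A \emph{policy} $\pi$ selects a place $\pi(q)\in q\inc$ for every $q$. It is \emph{active} at time $t$ if every $\pi(q)$ is a bottleneck of $q$ at that time.

An \emph{initial condition} consists of bounded measurable inflows $i_p\geq0$ on $(-\infty,0)$, and a vector $w(0)\ge0$ for which every transition has an empty upstream place. A \emph{trajectory} is a solution of \eqref{eq:dyn}--\eqref{eq:rule} for all $t\ge0$, with $f$ measurable and locally bounded. Its \emph{initial marking} is $M=m(0)+w(0)$. Since $\dot m=i-g$, we have
\begin{equation}\label{eq:state}
m(t)+w(t)=M+Cz(t)\,.
\end{equation}

The \emph{exponential case} is the one in which $\gamma_p(t)=e^{-t/\tau_p}/\tau_p$ for all $p$. Then $g_p=m_p/\tau_p$, the past matters only through $m(0)$, and we recover the dynamics of~\cite{ABG17}.

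\begin{proposition}\label{prop:wellposed}
Every initial condition determines a unique trajectory.
\end{proposition}

\begin{proof}
Almost everywhere on $\{w_p=0\}$ we have $\dot w_p=0$, and so $a^-_{qp}(b_{pq}-f_q)=\sum_{q'\prec_pq}a^-_{q'p}f_{q'}$. Hence \eqref{eq:rule} holds almost everywhere if and only if
\begin{itemize}
\item[$(*)$] for almost all $t$, every $q$ has an empty upstream place $p$ such that $f_{q'}(t)=0$ for all $q'\prec_pq$.
\end{itemize}
By continuity, every transition then has an empty upstream place at all times. So \eqref{eq:rule}, read in order of decreasing priority, defines $f\geq 0$ at the remaining times.

Put $y=w(0)+\int_0^{\cdot} g$, so that $w=y-C^-z$. We first show that, given a nondecreasing locally Lipschitz $y$ with $y(0)=w(0)$, there is a unique nondecreasing locally Lipschitz $z$ satisfying $z(0)=0$, $w\ge0$ and $(*)$. If $q$ has no upstream priority place, the solution is $z_q=\min_{p\in q\inc}y_p/a^-_{qp}$. For a priority place $p$ with outputs $q_1\succ_p\dots\succ_pq_n$, set
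\[
Z_j=a^-_{q_jp}z_{q_j}\,,\qquad d_j=a^-_{q_jp}\min_{r\in q_j\inc}y_r/a^-_{q_jr}\,,\qquad L_j=\sum_{j'>j}Z_{j'}\,.
\]
The conditions say that $Z_j\le d_j$, that $L_0\le y_p$, and that almost everywhere either $Z_j=d_j$, or $L_0=y_p$ and $\dot L_j=0$. Skorokhod's lemma~\cite{Sko61} states that, for a continuous $X$ with $X(0)\geq0$, the only continuous nondecreasing $L$ such that $L(0)=0$, $X+L\ge0$, and $L$ increases only when $X+L=0$, is $L(t)=\sup_{v\le t}(-X(v))^+$. The conditions therefore force
\[
L_0=\min\Big(y_p,\sum_jd_j\Big)\,,\qquad L_j(t)=\sup_{0\le v\le t}\big(L_{j-1}(v)-d_j(v)\big)^+\,.
\]
Conversely, define the $L_j$ in this way, and let $Z_j=L_{j-1}-L_j$. The initial condition gives $L_0(0)=0$. Almost everywhere $\dot Z_j\in\{\dot L_{j-1},\dot d_j\}$, so $Z_j$ is nondecreasing. At almost every time at which $\dot L_n>0$, all the $\dot L_j$ are positive. At such a time $\sum_jd_j=\sum_jZ_j=L_0-L_n$, so $L_n=0$. Thus $L_n\equiv0$, and the conditions hold.

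The resulting map $y\mapsto z$ is Lipschitz for the sup norm on $[0,t]$, uniformly in $t$, and $\dot z_q\le\max_{p\in q\inc}\dot y_p/a^-_{qp}$. On the other hand, $y_p=y_p^0+\gamma_p*(C^+z)_p$, where $z$ is extended by zero and $y^0$ is a Lipschitz function given by the initial condition. Now $\int_0^\infty e^{-\lambda t}\gamma_p(t)\,dt\to0$ as $\lambda\to\infty$. So, for large $\lambda$ and $B$, the composite map $z\mapsto y\mapsto z$ is a contraction of the set $\{z:z(0)=0,\ 0\le\dot z\le Be^{\lambda t}\}$, which is complete for the norm $\sup_te^{-\lambda t}|z(t)|$. This gives existence. The same estimate on bounded intervals gives uniqueness.
\end{proof}

\section{Stationary solutions with a prescribed marking}\label{sec:stationary}

The fluid discrete dynamics of~\cite{ABG15,ABG17}, with initial marking $M$ and time step $\Delta>0$, requires that for all $q$,
\begin{equation}\label{eq:discrete}
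\min_{p\in q\inc}\Big(M_p+(C^+z(t-\tau_p))_p-\sum_{q'\succeq_pq}a^-_{q'p}z_{q'}(t)-\sum_{q'\prec_pq}a^-_{q'p}z_{q'}(t-\Delta)\Big)=0\,.
\end{equation}
A \emph{discrete stationary solution} with throughput $\rho$ is a function $z(t)=u+t\rho$ which, for large $t$, is nonnegative and satisfies~\eqref{eq:discrete}. A \emph{continuous stationary solution} with flow $\rho$ is a trajectory such that $f\equiv\rho$, and $i\equiv C^+\rho$ on $\R$. For such a trajectory, $m\equiv DC^+\rho$ and $w(t)=w(0)+tC\rho$.

Let $\Scal(M)$ be the set of vectors $\rho\ge0$ for which there are $u\ge0$ and a policy $\pi$ such that
\begin{gather}
C\rho\ge0\,,\qquad \bar w:=M+Cu-DC^+\rho\ge0\,,\label{eq:S1}\\
\bar w_{\pi(q)}=0\,,\qquad (C\rho)_{\pi(q)}=0\,,\qquad \rho_{q'}=0\ \text{ for all }q'\prec_{\pi(q)}q\qquad(q\in\Qcal)\,.\label{eq:S2}
\end{gather}
We then say that $\pi$ \emph{supports} $\rho$. This set depends on the holding times only through their means.

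\begin{theorem}\label{th:stationary}
Let $M\geq0$ be a marking.
\begin{enumerate}[(i)]
\item $\Scal(M)$ is the set of throughputs of the discrete stationary solutions with initial marking $M$. It is also the set of flows of the continuous stationary solutions whose initial marking is $M+Cu$ for some $u\ge0$.
\item If a trajectory with initial marking $M$ satisfies $f(t)\to\rho$, then $\rho\in\Scal(M)$. Moreover, every policy active at arbitrarily large times supports $\rho$.
\item If $M$ lies outside a certain finite union of proper linear subspaces, then each policy supports at most one vector of $\Scal(M)$ with positive entries.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $z(t)=u+t\rho$, the term of index $p$ in \eqref{eq:discrete} equals
\[
\bar w_p+t(C\rho)_p+\Delta\sum_{q'\prec_pq}a^-_{q'p}\rho_{q'}\,.
\]
So \eqref{eq:S1}--\eqref{eq:S2} yield a discrete stationary solution. Conversely, take such a solution. Considering the last output of each place shows that $\bar w+tC\rho\ge0$ for large $t$; at a place without outputs, this follows from $z\geq0$. After replacing $u$ by $u+t\rho$ with $t$ large, we get $u\geq0$ and \eqref{eq:S1}. For each $q$, one of the terms above vanishes for all large $t$, which gives~\eqref{eq:S2}.

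In the continuous dynamics, when $f=\rho$ and $g=C^+\rho$, we have
\begin{equation}\label{eq:gap}
a^-_{qp}(b_{pq}-\rho_q)=(C\rho)_p+\sum_{q'\prec_pq}a^-_{q'p}\rho_{q'}\,.
\end{equation}
With $w(t)=\bar w+tC\rho$, the condition $w\ge0$ is \eqref{eq:S1}, and the rule \eqref{eq:rule} is then equivalent to \eqref{eq:S2}.

(ii) By dominated convergence, $g\to C^+\rho$ and $m\to DC^+\rho$. Dividing \eqref{eq:state} by $t$ gives $C\rho\ge0$. Let $\pi$ be active at times $t_n\to\infty$. For $p=\pi(q)$, the right-hand side of \eqref{eq:gap} is the limit of $a^-_{qp}(b_{pq}-f_q)(t_n)=0$. This gives the last two conditions in~\eqref{eq:S2}. By \eqref{eq:state}, the vector $M-m(t_n)$ belongs to the cone
\[
\{\bar w-Cu:\ u\ge0,\ \bar w\ge0,\ \bar w_{\pi(q)}=0\text{ for all }q\}\,.
\]
This cone is finitely generated, hence closed. So it contains $M-DC^+\rho$, as required.

(iii) If $\pi$ supports a positive vector, then every $q$ is the last output of $\pi(q)$, so $\pi$ is injective. Let $S_\pi$ be the surjective map $(M_p)_p\mapsto(M_{\pi(q)})_q$, and let $B=S_\pi C$. By \eqref{eq:S2}, the linear map
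\[
\Lambda:\ker B\times\R^\Qcal\to\R^\Qcal\,,\qquad\Lambda(\rho,u)=S_\pi DC^+\rho-Bu\,,
\]
satisfies $\Lambda(\rho,u)=S_\pi M$. If $\Lambda$ is not surjective, this confines $M$ to a proper subspace. If it is surjective, its kernel has dimension $\dim\ker B$, and is thus equal to $\{0\}\times\ker B$. Then $M$ determines $\rho$.
\end{proof}

The splitting of conflict places does not affect (iii). Indeed, the exceptional subspaces contain the range of $C$, and this range together with the markings of the original net spans $\R^\Pcal$.

\section{Convergence in hierarchical nets}\label{sec:convergence}

\subsection{The convergence theorem}
A priority place $p$ is a \emph{pool} if there is a set $\Bcal_p$ of places not subject to priority, called its \emph{service places}, such that:
\begin{itemize}
\item $\{p\}\cup\Bcal_p$ is the support of a P-invariant $\theta^p$, normalized by $\theta^p_p=1$;
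\item every $r\in\Bcal_p$ is the only upstream place of its output transition, and there is a path from $r$ to $p$ whose intermediate places lie in $\Bcal_p$.
\end{itemize}
Thus the tokens taken from a pool come back without further synchronization. The transitions that take or return them may also feed other places.

A net is \emph{hierarchical} if $Ce\le0$ for some vector $e$ with positive entries, and if there is a \emph{rank} function $\ell:\Qcal\to\{1,\dots,K\}$ such that:
\begin{enumerate}[(H1)]
\item $q'\succ_pq$ implies $\ell(q')<\ell(q)$;
\item if $p$ is not subject to priority, $q'\in p\inc$ and $q\in p\out$, then $\ell(q')\le\ell(q)$;
\item every priority place is of one of two types. Either it is a \emph{distributor}, meaning that each of its inputs has a smaller rank than each of its outputs. Or it is a pool, and for each of its service places $r$, all the transitions adjacent to $r$ have the same rank, denoted by $\ell(r)$.
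\end{enumerate}
The condition on $e$ holds in particular for nets with a positive stoichiometric invariant ($Ce=0$). Consider the polyhedron
\[
\Rcal(M)=\{\rho\ge0:\ C\rho\ge0,\ \ DC^+\rho\le M+Cu\ \text{ for some }u\in\R^\Qcal\}\,.
\]

\begin{theorem}\label{th:main}
Consider a hierarchical net whose holding times have positive densities and finite means, and list its transitions by nondecreasing rank. For every marking $M\geq0$, the polyhedron $\Rcal(M)$ has a lexicographically greatest element $\rho^*$. Every trajectory with initial marking $M$ satisfies
\[
f(t)\to\rho^*\,,\qquad m(t)\to DC^+\rho^*\qquad(t\to\infty)\,.
\]
In the exponential case, there are moreover $\alpha>0$ and a vector $w^\infty$, depending on the trajectory, such that $f(t)-\rho^*$, $m(t)-DC^+\rho^*$ and $w(t)-w^\infty-tC\rho^*$ are $O(e^{-\alpha t})$.
\end{theorem}

\begin{corollary}\label{cor:unique}
In a hierarchical net, $\Scal(M)=\{\rho^*\}$ for every $M\ge0$. In particular, the discrete dynamics has a stationary solution for every initial marking, and all these solutions have the same throughput.
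\end{corollary}

\begin{proof}
There is a trajectory with $m(0)=M$ and $w(0)=0$, so $\rho^*\in\Scal(M)$ by Theorem~\ref{th:stationary}(ii). Any $\rho\in\Scal(M)$ is the constant flow of a trajectory with initial marking $M+Cu$. Since $\Rcal(M+Cu)=\Rcal(M)$, Theorem~\ref{th:main} gives $\rho=\rho^*$.
\end{proof}

The rest of this section proves Theorem~\ref{th:main}, by induction on the rank. We first bound the flows from below, by a minimum principle. We then show that their excess vanishes on average, using a Lyapunov function, and finally that it vanishes pointwise.

We fix a trajectory with initial marking $M$. Dividing each $f_q$ by $e_q$, and multiplying the valuations of the arcs adjacent to $q$ by $e_q$, we may assume that $e$ is the all-ones vector.

\subsection{Preliminary estimates}

\begin{lemma}\label{lem:bounded}
The flows are bounded, and every accumulation point of $z(t)/t$ belongs to $\Rcal(M)$.
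\end{lemma}

\begin{proof}
Let $\bar e_q=A^{\ell(q)}$. For a place $p$ with outputs, set $c_p=\min_{q\in p\out}a^-_{qp}\bar e_q$. If $A$ is large, then $Ce\le0$, (H2) and (H3) give $(C^+\bar e)_p\le c_p$ whenever $p$ is not a pool. Let $I$ bound the past inflows, and take $B$ such that $Bc_p>I$ for all $p$.

The functions $g_p$ are continuous. Suppose that there is a first time $t$ at which $g_p(t)\ge Bc_p$ for some $p$ with outputs. By \eqref{eq:rule}, $f\le B\bar e$ on $[0,t)$. If $p$ is not a pool, then
\[
g_p(t)\le(1-\Gamma_p(t))Bc_p+\Gamma_p(t)I<Bc_p\,,
\]
a contradiction. If $p$ is a pool, then $m_p\le(\theta^p)\tr M$, and for every $L>0$,
\[
g_p(t)\le L\,(\theta^p)\tr M+\|(\gamma_p-L\Gamma_p)^+\|_{1}\,\max\big(I,B(C^+\bar e)_p\big)\,.
\]
The $L^1$ norm tends to $0$ as $L\to\infty$. Choosing $L$ and then $B$ large enough gives $g_p(t)<Bc_p$ again. Hence $f\le B\bar e$ at all times.

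Suppose that $z(T)/T\to\rho$ along a sequence $T\to\infty$. By \eqref{eq:state}, $C\rho\ge0$. Since $i$ is bounded and $\int\Gamma_p=\tau_p$, the mean of $m$ over $[0,T]$ tends to $DC^+\rho$. By \eqref{eq:state} again, this mean lies in the closed polyhedron $\{\bar m:\bar m\le M+Cu\text{ for some }u\}$.
\end{proof}

We prove the two assertions of the theorem together, by means of the following convention. A bounded function on $[0,\infty)$, extended by zero, is \emph{negligible} if it tends to $0$ at infinity. In the exponential case, we require instead that it be $O(e^{-\alpha t})$ for some $\alpha>0$; the other situation is referred to as the \emph{general case}. We write $\approx$, $\lesssim$ and $\gtrsim$ for relations that hold up to a negligible term. Convolution with $\gamma_p$ or $\Gamma_p$ preserves negligibility.

A \emph{gauge} is a sequence of times $t_n\to\infty$ together with functions $\delta_n(t)=\eps_ne^{\alpha_n(t_n-t)}$, subject to the following conditions. In the general case, $\alpha_n=0$ and $\eps_n$ is a positive constant. In the exponential case, $0\le\alpha_n\to0$, the sequence $\eps_n$ is bounded, and $\eps_n\ge e^{-\alpha_nt_n}$. The choice $\delta_n\equiv1$ is allowed in both cases. For every negligible $\varphi$, we have, locally uniformly in $v$,
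\begin{equation}\label{eq:gauge}
\frac{\varphi(t_n+v)}{\eps_n}\to0\,,\quad \frac{\delta_n(t_n+v)}{\eps_n}\to1\,,\quad\frac{\gamma_p*\delta_n(t_n+v)}{\eps_n}\to1\,,\quad\frac{\Gamma_p*\delta_n(t_n+v)}{\eps_n}\to\tau_p\,.
\end{equation}

\begin{lemma}\label{lem:gauge}
Let $\psi\ge0$ be bounded and not negligible. There are a gauge and a negligible $\varphi\ge0$ such that $\psi\le\delta_n+\varphi$ on $(-\infty,t_n]$ and $\psi(t_n)/\eps_n\to1$.
\end{lemma}

\begin{proof}
In the general case, take $\eps_n=\limsup\psi$, $\varphi=(\psi-\limsup\psi)^+$, and times $t_n$ realizing the upper limit. In the exponential case, take $\alpha_n=1/n$ and $\varphi=0$. The function $\psi(t)e^{t/n}$ is locally bounded but unbounded. So there is $t_n\ge n$ at which its value is at least $1$, and at least $(1-1/n)E_n$, where $E_n$ is its supremum over $[0,t_n]$. Take $\eps_n=E_ne^{-t_n/n}$.
\end{proof}

\subsection{The equations of one rank}\label{sec:rank}
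Fix a rank $k$ and let $H=\ell^{-1}(k)$. Until the end of Section~\ref{sec:minimum}, we make the following assumption:
\begin{equation}\label{eq:induction}
\rho\in\Rcal(M)\,,\qquad\text{and}\qquad f_q\approx\rho_q\ \text{ whenever }\ell(q)<k\,.
\end{equation}
Let $\rho^k$ be obtained from $\rho$ by setting the entries of rank greater than $k$ to zero. Put $x=f-\rho^k$ on $[0,\infty)$, and $x=0$ on $(-\infty,0)$. Then $x_q$ is negligible if $\ell(q)<k$, and nonnegative if $\ell(q)>k$.

Let $p$ be upstream of a transition $q\in H$. By (H1), $p$ determines $q$. We define
\[
a_p=a^-_{qp}\,,\qquad P_{pq'}=a^+_{q'p}/a_p\,,\qquad|P_p|=\sum_{q'\in H}P_{pq'}\,,\qquad\sigma_p=(C\rho^k)_p/a_p\,.
\]
If $p$ is not a pool, let $\eta^p$ be the unit vector at $p$. If $p$ is a pool, let $\eta^p$ be $\theta^p$ with the entries of the service places of rank $k$ set to zero. The \emph{slack} of $p$ is
\[
s_p(t)=(\eta^p)\tr\big(m(t)+w(t)-DC^+\rho^k\big)/a_p\,.
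\]
For a pool, it accounts for the tokens lent to the other ranks. Given a policy $\pi$, we call a nonempty set $Z\subset H$ \emph{closed} if $\sum_{q'\in Z}P_{\pi(q)q'}=1$ for all $q\in Z$.

\begin{lemma}\label{lem:balance}
For $q\in H$ and $p\in q\inc$, we have $|P_p|\le1$, $\sigma_p\ge0$, and
\begin{align}
b_{pq}-\rho_q&\approx\sigma_p+\sum_{\ell(q')\ge k}P_{pq'}\,\gamma_p*x_{q'}\,,\label{eq:E1}\\
s_p&\approx w_p/a_p+\sum_{q'\in H}P_{pq'}\,\Gamma_p*x_{q'}+h_p\,,\label{eq:E2}\\
\dot s_p&\lesssim\sigma_p+\sum_{q'\in H}P_{pq'}x_{q'}-x_q\qquad\text{almost everywhere.}\label{eq:E3}
\end{align}
Here $h_p=0$ if $p$ is not a pool. For a pool, $h_p$ is a nonnegative combination of the functions $\Gamma_r*x_{q'}$ with $r\in\{p\}\cup\Bcal_p$, $q'\in r\inc$ and $\ell(q')>k$.

If $Z$ is closed for $\pi$, and $\nu$ is an invariant probability vector of the stochastic matrix $(P_{\pi(q)q'})_{q,q'\in Z}$, then $\sum_{q\in Z}\nu_qs_{\pi(q)}(t)$ is a nonnegative constant.
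\end{lemma}

\begin{proof}
Suppose that $p$ is a pool. By (H3) and $(\theta^p)\tr C=0$, we have for every rank $j$ and every vector $u$,
\[
\sum_{\ell(q')=j}C_{pq'}u_{q'}=-\sum_{r\in\Bcal_p,\ \ell(r)=j}\theta^p_r\,(Cu)_r\,.
\]
If $Cu\ge0$ or $Cu\le0$, then $Cu$ vanishes on the support of $\theta^p$, so both sides are zero. Taking $u=e$ gives $|P_p|=1$. Taking $u=\rho$ gives $\sum_{q'\in H}C_{pq'}\rho_{q'}=0$ and $\sigma_p=0$. Moreover, the row $(\eta^p)\tr C$ agrees with row $p$ of $C$ on $H$, and is zero outside $H$.

If $p$ is not a pool, it has no input of rank greater than $k$, so $a_p\sigma_p\ge(C\rho)_p\ge0$. We have $|P_p|=0$ for a distributor, and $|P_p|\le1$ for a place with one output, because $Ce\le0$.

The past inflows contribute negligible terms to $g$ and $m$. Thus, for every place $r$,
\begin{equation}\label{eq:gm}
g_r\approx(C^+\rho^k)_r+\sum_{q'}a^+_{q'r}\,\gamma_r*x_{q'}\,,\qquad m_r\approx\tau_r(C^+\rho^k)_r+\sum_{q'}a^+_{q'r}\,\Gamma_r*x_{q'}\,.
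\end{equation}
The outputs of $p$ having priority over $q$ are those of rank less than $k$, so \eqref{eq:E1} follows. Service places are always empty, so \eqref{eq:E2} follows too. Next, $a_p\dot s_p=(\eta^p)\tr Cf$. For a pool, this gives \eqref{eq:E3} with equality. For another place, it equals $a_p\sigma_p+(Cx)_p$. The contribution of the smaller ranks to $(Cx)_p$ is negligible, and that of the greater ranks is nonpositive. This proves~\eqref{eq:E3}.

Finally, let $Z$ be closed, let $q\in Z$, and let $p=\pi(q)$. As $|P_p|=1$, either $p$ is a pool, or it has a single output and, since $Ce\le0$, no input outside $H$. In both cases, the row $(\eta^p)\tr C/a_p$ is supported by $Z$, where its entries are $P_{pq'}-\mathbf 1_{q'=q}$. Hence $\theta=\sum_{q\in Z}\nu_q\eta^{\pi(q)}/a_{\pi(q)}$ is a P-invariant. By \eqref{eq:state} and $\rho\in\Rcal(M)$,
\[
\sum_{q\in Z}\nu_qs_{\pi(q)}(t)=\theta\tr(M-DC^+\rho^k)\ge\theta\tr(M-DC^+\rho)\ge0\,.\qedhere
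\]
\end{proof}

\subsection{A minimum principle}\label{sec:minimum}
Suppose that we are given a gauge, a number $\kappa\in\{0,1\}$ and a negligible $\varphi\ge0$ such that $x_q+\kappa\delta_n+\varphi\ge0$ on $(-\infty,t_n]$, for all $q\in H$ and all $n$. For $v\le0$, define the nonnegative functions
\[
\xi^n_q(v)=\frac{(x_q+\kappa\delta_n+\varphi)(t_n+v)}{\eps_n}\quad\text{if }q\in H\,,\qquad\xi^n_q(v)=\frac{x_q(t_n+v)}{\eps_n}\quad\text{if }\ell(q)>k\,.
\]
We say that $q$ is \emph{flat before} $v_0\leq0$ if $\xi_q^n\to0$ in $L^1_{\mathrm{loc}}(-\infty,v_0)$.

\begin{lemma}\label{lem:minimum}
\begin{enumerate}[(i)]
\item Let $q\in H$ and $v_0\le0$. Suppose that $\xi^n_q(v_0)\to0$, and that $p$ is a bottleneck of $q$ at all the times $t_n+v_0$. Then $\sigma_p=0$, $\kappa|P_p|=\kappa$, and every input of $p$ of rank at least $k$ is flat before $v_0$. Moreover, along a subsequence, for all $v<v_0$,
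\[
(s_p-w_p/a_p)(t_n+v)/\eps_n\to-\kappa\tau_p\,.
\]
\item Let $Z_0\subset H$ consist of transitions that are flat before $0$. There are a set $Z$ with $Z_0\subset Z\subset H$, a policy $\pi$, a time $v<0$ and a subsequence such that, for all $q\in Z$ and $p=\pi(q)$,
\[
\sigma_p=0\,,\qquad\kappa\sum_{q'\in Z}P_{pq'}=\kappa\,,\qquad s_p(t_n+v)/\eps_n\to-\kappa\tau_p\,.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We start with an observation:
\begin{equation}\label{eq:F}
\text{if }\gamma_r*\xi^n_{q'}(v_0)\to0\,,\text{ then $q'$ is flat before $v_0$, and }\Gamma_r*\xi^n_{q'}(v)\to0\text{ for all }v\le v_0\,.
\end{equation}
In the general case, the positivity of $\gamma_r$ implies that $\xi^n_{q'}\to0$ locally in measure on $(-\infty,v_0)$. These functions are uniformly bounded, so dominated convergence applies. In the exponential case, $\gamma_r$ is locally bounded away from $0$, and $\Gamma_r*\xi^n_{q'}(v)\le\tau_re^{(v_0-v)/\tau_r}\gamma_r*\xi^n_{q'}(v_0)$.

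(i) Since $f_q=b_{pq}$ at time $t_n+v_0$, Equations \eqref{eq:E1} and \eqref{eq:gauge} give
\[
\xi^n_q(v_0)=\frac{\sigma_p}{\eps_n}+\kappa(1-|P_p|)+\sum_{\ell(q')\ge k}P_{pq'}\,\gamma_p*\xi^n_{q'}(v_0)+o(1)\,.
\]
Apart from the error term, every term on the right is nonnegative, so each tends to zero. As $\eps_n$ is bounded, the first three assertions follow from \eqref{eq:F}. We also obtain, for $v\le v_0$,
\[
\sum_{q'\in H}P_{pq'}\,\Gamma_p*x_{q'}(t_n+v)/\eps_n\to-\kappa|P_p|\tau_p=-\kappa\tau_p\,.
\]
By \eqref{eq:E2}, it remains to show that $h_p(t_n+v)=o(\eps_n)$ for $v<v_0$, when $p$ is a pool. The terms of $h_p$ with $r=p$ are covered by \eqref{eq:F}.

Let $r$ be a service place of rank greater than $k$, and suppose that its output $q''$ is flat before $v_0$. We have $a^-_{q''r}x_{q''}=g_r$ and $(C^+\rho^k)_r=0$. By \eqref{eq:gm}, $\gamma_r*\xi^n_{q'}\to0$ in $L^1_{\mathrm{loc}}(-\infty,v_0)$ for every $q'\in r\inc$. Along a subsequence, this convergence holds almost everywhere. Applying \eqref{eq:F} at points approaching $v_0$, we see that $q'$ is flat before $v_0$, and that $\Gamma_r*\xi^n_{q'}(v)\to0$ for all $v<v_0$. Every service place of rank greater than $k$ is joined to $p$ by a path through service places, and the rank is constant along this path. The last transition of the path is an input of $p$, so it is flat before $v_0$. Backward induction along the path completes the proof of (i).

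(ii) Choose a subsequence and a time $v_0\le0$ so that the set $Z$ of transitions of $H$ that are flat before $v_0$ contains $Z_0$ and has the largest possible cardinality. Extracting again, we may assume that $\xi^n_q(v)\to0$ for all $q\in Z$ and almost all $v<v_0$. Take more such points $v$ than there are policies. By the pigeonhole principle and a further extraction, there are two of them, $v<v_1$, and a policy $\pi$ that is active at both $t_n+v$ and $t_n+v_1$ for all $n$.

Apply (i) at $v_1$ to each $q\in Z$, with $p=\pi(q)$. The inputs of $p$ in $H$ are flat before $v_1$, and so are the elements of $Z$. By maximality, these inputs belong to $Z$. Since $w_p(t_n+v)=0$, the conclusion follows from (i).
\end{proof}

\begin{proposition}\label{prop:lower}
Under assumption \eqref{eq:induction}, we have $f_q\gtrsim\rho_q$ for all $q\in H$.
\end{proposition}

\begin{proof}
Otherwise $\psi=\max_{q\in H}(-x_q)^+$ is not negligible. Take the gauge and the function $\varphi$ of Lemma~\ref{lem:gauge}, and let $\kappa=1$. Along a subsequence, the same transition $q$ attains the maximum at $t_n$, with the same bottleneck $p$. Then $\xi^n_q(0)\to0$. By Lemma~\ref{lem:minimum}(i), $|P_p|=1$, so $p$ has an input in $H$, and this input is flat before $0$. Lemma~\ref{lem:minimum}(ii) now gives a policy $\pi$, a closed set $Z$ and a time $t_n+v$ at which $s_{\pi(q')}<0$ for all $q'\in Z$. This contradicts the last assertion of Lemma~\ref{lem:balance}.
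\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
Fix an accumulation point $\rho$ of $z(t)/t$. It belongs to $\Rcal(M)$ by Lemma~\ref{lem:bounded}. We show by induction on $k$ that $f_q\approx\rho_q$ for all $q\in H=\ell^{-1}(k)$. The induction hypothesis is \eqref{eq:induction}. By Proposition~\ref{prop:lower}, there is a negligible $\varphi\ge0$ such that $x_q+\varphi\ge0$ on $\R$ for all $q\in H$. In particular $|x_q|\approx x_q$. From now on, we use Lemma~\ref{lem:minimum} with this $\varphi$ and with $\kappa=0$.

\medskip\noindent\emph{Step 1: proper policies.}
Let $X_q(t)=\int_{t-1}^t|x_q|$, and let $N$ be the set of $q\in H$ such that $X_q$ is not negligible. In this step and the next, we suppose that $N\neq\emptyset$ and derive a contradiction. Call a policy $\pi$ \emph{proper} if $\sigma_{\pi(q)}=0$ for all $q\in N$, and if the substochastic matrix $P^\pi=(P_{\pi(q)q'})_{q,q'\in N}$ has spectral radius less than $1$.

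\smallskip\noindent\emph{Claim.} If, for some gauge, all the transitions of $H$ are flat before $0$, then there are a proper policy $\pi$, a time $v<0$ and a subsequence such that $s_{\pi(q)}(t_n+v)=o(\eps_n)$ for all $q\in H$.

\smallskip
Lemma~\ref{lem:minimum}(ii), with $Z_0=H$, gives everything except the bound on the spectral radius. If this radius is $1$, then some $Z\subset N$ is closed for $\pi$. The constant $\sum_{q\in Z}\nu_qs_{\pi(q)}$ of Lemma~\ref{lem:balance} is $o(\eps_n)$, so it is zero. By \eqref{eq:E2},
\[
\sum_{q,q'\in Z}\nu_qP_{\pi(q)q'}\,\Gamma_{\pi(q)}*|x_{q'}|\lesssim0\,.
\]
Since $\Gamma_p(1)X_{q'}\le\Gamma_p*|x_{q'}|$ for every $p$, the function $X_{q'}$ is negligible whenever $\nu_{q'}>0$. This contradicts $Z\subset N$, and proves the claim.

By the choice of $\rho$, the mean of $\sum_{q\in H}(x_q+\varphi)$ over $[0,T]$ tends to zero along a sequence $T\to\infty$. Hence, for every $n$, there is $t_n\ge n$ such that the integral of this nonnegative function over $[t_n-n,t_n]$ is at most $1/n$. The claim applies to these times, with $\delta_n\equiv1$. So there is at least one proper policy.

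\medskip\noindent\emph{Step 2: a Lyapunov function.}
Define
\[
V(t)=\min_{\pi\text{ proper}}V_\pi(t)\,,\qquad V_\pi(t)=\mathbf 1\tr(I-P^\pi)^{-1}\big(s_{\pi(q)}(t)\big)_{q\in N}\,.
\]
The matrices $(I-P^\pi)^{-1}$ are nonnegative, so $V\gtrsim0$ by \eqref{eq:E2}. By \eqref{eq:E3}, there is a constant $c$ such that, for every proper $\pi$,
\[
\dot V_\pi\lesssim-\sum_{q\in N}x_q+c\sum_{q\in H\setminus N}|x_q|\,.
\]
Integrate over $[t-h,t]$, and take the minimum over $\pi$. For every fixed $h>0$ and for $t\geq h$, we get
\begin{equation}\label{eq:lyap}
V(t-h)-V(t)\gtrsim\sum_{q\in H}\int_{t-h}^t|x_q|\,.
\end{equation}

Suppose that $V^+$ is not negligible. Then there is a gauge such that
\[
\liminf_nV(t_n)/\eps_n\ge1\,,\qquad V(t_n-h)\le V(t_n)+o(\eps_n)\quad\text{for every }h>0\,.
\]
Indeed, if $V^+$ is bounded, this follows from Lemma~\ref{lem:gauge}. If it is unbounded, take $\delta_n\equiv1$ and times at which the continuous function $V$ attains its running maximum. By \eqref{eq:lyap}, all the transitions of $H$ are flat before $0$ for this gauge. The claim gives $V(t_n+v)\le o(\eps_n)$ for some $v<0$, along a subsequence. Then \eqref{eq:lyap} with $h=-v$ yields $V(t_n)\le o(\eps_n)$, which is impossible.

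So $V$ is negligible. By \eqref{eq:lyap} with $h=1$, every $X_q$ with $q\in H$ is negligible, contradicting $N\ne\emptyset$. We conclude that $N=\emptyset$.

\medskip\noindent\emph{Step 3: pointwise convergence.}
Fix $q\in H$, $t\ge1$ and $h\in(0,1]$, and let $d=|q\inc|$. For $p\in q\inc$, let $J_p$ be the smallest closed interval containing the values of $b_{pq}$ on $[t-h,t]$. Let $\omega$ be the largest length of these intervals. We show that
\begin{equation}\label{eq:nojump}
f_q\ge f_q(t)-d\omega\qquad\text{on }[t-h,t]\,.
\end{equation}
Take $c<f_q(t)$ outside all the $J_p$, and let $A$ be the set of places $p\in q\inc$ such that $J_p$ lies below $c$. By \eqref{eq:rule}, at a time of $[t-h,t]$ we have $f_q>c$ if and only if no place of $A$ is empty. This is the case at time $t$. Suppose that there is a last time $t'\in[t-h,t)$ at which some $p\in A$ is empty. Then $\dot w_p\le a_p(b_{pq}-f_q)<0$ almost everywhere on $(t',t)$, which contradicts $w_p\ge0$. Thus $f_q>c$ on $[t-h,t]$. Since the union of the $J_p$ has measure at most $d\omega$, we obtain~\eqref{eq:nojump}.

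By the induction hypothesis, $b_{pq}-g_p/a_p$ is constant up to a negligible term. The functions $g_p/a_p$ are convolutions of an integrable function with a bounded one, so they have a common modulus of continuity $\omega_0$. Integrating \eqref{eq:nojump} gives
\[
x_q(t)\le d\,\omega_0(h)+\varphi_1(t)+X_q(t)/h\,,
\]
where $\varphi_1$ is negligible and independent of $h$. In the general case, let $t\to\infty$ and then $h\to0$. In the exponential case, $\tau_p\dot g_p=i_p-g_p$ is bounded, so $\omega_0(h)=O(h)$; take $h=e^{-\alpha t}$ with $\alpha>0$ small. In both cases $x_q\lesssim0$. Hence $x_q\approx0$, and the induction is complete.

\medskip\noindent\emph{Step 4: the limit.}
We have proved that $f\approx\rho$. It follows that $m\approx DC^+\rho$ and $\dot w\approx C\rho$. In the exponential case, integrating the last relation gives the assertion on $w$.

Let $\rho'\in\Rcal(M)$ be different from $\rho$, and let $k$ be the smallest rank on which they differ. Then $\rho'$ satisfies \eqref{eq:induction}, so Proposition~\ref{prop:lower} gives $\rho_q=\lim f_q\ge\rho'_q$ for all $q$ of rank $k$. Hence $\rho$ is the lexicographically greatest element of $\Rcal(M)$. As every $M\geq0$ is the initial marking of a trajectory, the theorem follows.\qed

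\medskip
Step~4 also shows that $\rho^*$ is computed by $K$ linear programs. The $k$th one maximizes the total flow of rank $k$ over $\Rcal(M)$, the flows of smaller rank being fixed to their optimal values.

\section{Examples}\label{sec:examples}

\subsection{The emergency call center}
In the net of \cite[Section~5]{ABG17}, $M_1$ operators of level~1 sort calls into extremely urgent, urgent and non-urgent ones, in proportions $\mu_2$, $\mu_3$ and $\mu_4$. The first two kinds are passed to $M_2$ operators of level~2, through the transitions $q_5$ and $q_6$ respectively, and $q_5$ has priority. An extremely urgent call keeps its level~1 operator until the transfer is complete. An urgent call releases this operator and joins a queue.

Let $T_1$ be the mean duration of the cycle of a level~1 operator, waiting excluded. Let $T_5$ and $T_6$ be the sums of the mean holding times along the two level~2 circuits, through $q_5$ and $q_6$.

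\begin{corollary}\label{cor:center}
For all staffing levels, all positive proportions, and all holding times with positive densities and finite means, every trajectory of the call center satisfies
\[
f_{q_5}(t)\to\rho_5=\min\Big(\frac{\mu_2M_1}{T_1},\frac{M_2}{T_5}\Big)\,,\qquad f_{q_6}(t)\to\rho_6=\min\Big(\frac{\mu_3}{\mu_2}\rho_5,\frac{M_2-T_5\rho_5}{T_6}\Big)\,.
\]
For the dynamics of~\cite{ABG17}, the convergence is exponential.
\end{corollary}

\begin{proof}
The only priority place is that of the idle level~2 operators. It is a pool, whose service places are the other places of the two level~2 circuits. Give rank $2$ to $q_6$ and to the transition ending the level~2 treatment of urgent calls, and rank $1$ to all the other transitions. Conditions (H1)--(H3) hold. The vector $e$ counting the mean number of firings per fully treated call is positive and satisfies $Ce=0$. So Theorem~\ref{th:main} applies.

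The limit satisfies \eqref{eq:S1}--\eqref{eq:S2}. Let $w'\geq0$ be the stationary quantity of waiting extremely urgent calls, and $w''\geq0$ that of waiting level~2 operators. The conservation of operators gives
\[
M_1=T_1\rho_5/\mu_2+w'\,,\qquad M_2=T_5\rho_5+T_6\rho_6+w''\,.
\]
Condition \eqref{eq:S2} at $q_5$ says that $w'=0$ or $w''=\rho_6=0$. We also have $\rho_6\le\mu_3\rho_5/\mu_2$, and \eqref{eq:S2} at $q_6$ says that equality holds or $w''=0$. The formulas follow.
\end{proof}

These are the stationary throughputs found in~\cite{ABG15}. The corollary allows holding times arbitrarily close in distribution to deterministic ones. Thus, an arbitrarily small randomization of the delays removes the discrepancy between the actual and the stationary throughputs observed there.

\subsection{Oscillations in a non-hierarchical net}
The rank conditions cannot be dropped from Theorem~\ref{th:main}.

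\begin{proposition}\label{prop:counter}
There is a net with exponential holding times, a positive vector $e$ with $Ce=0$, and two priority places, one being a pool and the other lying on no circuit, that has the following property. For some trajectory with initial marking $M$, the flows do not converge, and no accumulation point of $z(t)/t$ belongs to $\Scal(M)$.
\end{proposition}

\begin{proof}
All mean holding times are $1$, and all valuations are $1$ except one. The pool $p$ has outputs $q_+\succ_pq_-$, and lies on two circuits $p\to q_\pm\to r_\pm\to q'_\pm\to p$. We add a path
\[
q'_-\to r_1\to q_1\to r_2\to q_2\to r_3\to q_+\,,
\]
whose first arc has valuation $4$. The transition $q_-$ also feeds a priority place $o$ with outputs $o_+\succ_oo_-$. Finally, $o_+$ lies on a circuit $c_1\to o_+\to c_2\to q_3\to c_1$. We obtain $Ce=0$ by giving the value $1$ to $q_-$ and $q'_-$, the value $4$ to $q_1$, $q_2$, $q_+$ and $q'_+$, and the value $1/2$ to $o_+$, $o_-$ and $q_3$.

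Each place multiplies a signal of angular frequency $1$ by $(1+\mathrm i)^{-1}$, and $(1+\mathrm i)^{-4}=-1/4$. Hence the flows
\[
f_{q_-}(t)=1+\cos t\,,\qquad f_{q_+}(t)=4-\cos t
\]
produce $g_{r_3}=4-\cos t$ and $g_p=5$. They satisfy \eqref{eq:rule} with $p$, $r_\pm$, $r_1$, $r_2$ and $r_3$ always empty. Take the corresponding periodic past inflows for these places and for $o$, together with $m_{c_1}(0)=m_{c_2}(0)=1$ and $w(0)=0$. By Proposition~\ref{prop:wellposed}, this defines a trajectory whose flows $f_{q_\pm}$ are the ones above. The places $p$ and $r_\pm$ hold $10$ tokens in total, and $c_1,c_2$ hold $2$.

Let $\rho\in\Scal(M)$. Every place other than $r_3$ and $c_1$ is the only upstream place of some transition, so $\bar w$ and $C\rho$ vanish there. This gives $2(\rho_{q_+}+\rho_{q_-})=10$ and $\rho_{q_+}\le4\rho_{q_-}$. In particular $\rho_{q_-}>0$, so the bottleneck of $q_+$ is $r_3$, and $\rho_{q_-}=1$. Hence $\rho_{o_+}+\rho_{o_-}=1$. If the bottleneck of $o_+$ is $o$, then $\rho_{o_-}=0$. If it is $c_1$, then $2\rho_{o_+}=2$, and again $\rho_{o_-}=0$.

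Now consider the trajectory. Let $G(t)=(1+t)e^{-t}/2$, which is a probability density. Up to terms tending to zero, $2\,G*f_{o_+}=m_{c_1}+m_{c_2}\le2$. The place $o$ is always empty, so $f_{o_+}+f_{o_-}=g_o$. Therefore
\[
G*f_{o_-}\ge(G*g_o-1)^+-o(1)\,.
\]
The function $g_o-1$ is a nonzero sinusoid of angular frequency $1$. So is $G*g_o-1$, since $(1+\mathrm i)^{-1}+(1+\mathrm i)^{-2}\neq0$. It follows that $\liminf z_{o_-}(t)/t>0$.
\end{proof}

In this example, the ranks fail to exist because the low-priority transition $q_-$ creates the demand for $q_+$. The valuation $4$ is tuned to produce an explicit periodic solution, and we make no claim about nearby parameters.

\section{Conclusion}
The correspondence between discrete and continuous stationary solutions holds marking by marking, and is insensitive to the holding time densities beyond their means. In hierarchical nets, the common stationary flow is unique, is computed by linear programming, and attracts the flows of every continuous trajectory. Passing to the continuous dynamics does not by itself ensure convergence, as Proposition~\ref{prop:counter} shows. The hierarchical condition is sufficient, and we do not claim that it is necessary. In particular, our results leave open the convergence in nets where a token taken from a pool may wait for another resource before it returns.

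\end{document}
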